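# The d² Barrier in Wyner–Ziv Gradient Compression: Optimality of Modulo Quantization for Regular Sources of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical gradients can give a federated server a full statistical model of the next gradient, while a client knows little of that model. We describe a d-dimensional gradient as a prediction plus a uniformly rotated innovation. The innovation may have any law with Gaussian concentration and a small white Gaussian component; it need not be Gaussian or have independent coordinates. For one fixed-length uplink message and weighted squared error, we determine the optimal distortion as d → ∞, up to an arbitrarily small slack in rate, when the client has at most cd² nats of information about the rotation. It is the estimation error of the white Gaussian channel whose mutual information equals the rate. A random-lattice modulo quantizer attains it, and its encoder needs only one scalar from the model. The order d² cannot be improved.

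## I. Introduction

Federated clients send long gradient vectors over slow links. Liang, Zhong, Chen and Wu [1] asked whether and how historical gradients can shorten these messages. They use the previous aggregate as Wyner–Ziv side information [2] in the modulo quantizer of [3], and leave more efficient uses of side information as future work.

The guarantees in [1], [3], [4] depend on the distance between the gradient and its prediction. A server that has collected many gradients can know much more, such as their covariance, a basis in which they are sparse, or a generative model. A basis alone has about d²/2 parameters, far more than a client receives in a round. We ask how much such a model is worth when it stays at the server, and whether a better encoder or a partial description of the model can improve on modulo quantization.

Earlier work mainly gives achievability. Universal quantization with entropy coding leads to the rate of an additive noise channel [5], [6], and nested lattices implement the binning [7]. Random spherical codes act as white Gaussian noise [8]. The high-resolution loss of an encoder that lacks coordinatewise distortion weights is computed in [9]. The recent work [10] achieves the Gaussian case of our curve in the mirror problem, where the decoder is uninformed. Our converse must instead handle every encoder, for dependent non-Gaussian sources, when the encoder knows part of the model.

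The contributions are as follows.

*1):* For regular innovations under a uniform rotation, we prove that no one-message scheme asymptotically beats the white Gaussian test channel unless the client has Ω(d²) nats of information about the rotation. This covers clients that store o(d) earlier gradients and receive o(d²) downlink bits.

*2):* We show that a lattice version of the modulo quantizer attains this limit. With O(d²) downlink bits, the limit can be beaten for some sources.

*3):* For Gaussian innovations with bounded spectrum, we obtain an explicit lower bound on the variance of unbiased compressors. This variance is the quantity that enters convergence bounds such as that of [1].

The converse uses an information formula of the kind postulated in [11], [12]. Such formulas were proved for linear models with product priors for special ensembles in [13], and at high temperature in [14]. An arbitrary encoder has no product structure, so we prove the version we need. We draw on the Hamilton–Jacobi and convexity approach of [15] and on the blowing-up method [16].

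## II. Problem Setting

Consider one client in one round. The server's model of the client's gradient is

$$g=y+UV.$$

Here $y\in\mathbb R^d$ is a prediction, $U\in SO(d)$ is an orientation, and $V$ is a centered innovation. The server knows $y$ and $U$. The law of $V$ and a weight matrix $A$ with $\|A\|_{\rm op}\le1$ are public.

Let $H$ be everything the client knows besides $g$. It contains $y$, all downlink messages, the client's memory, and all shared and private randomness. The innovation $V$ is independent of $(U,H)$.

A *scheme of rate $R$* sends a message $M=f(g,H)$ with at most $e^{dR}$ values. The server computes $\hat V$ from $(M,U,H)$ and uses $y+U\hat V$ as the gradient. The *distortion* is $d^{-1}\mathbb E|A(V-\hat V)|^2$.

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. The letters $G,G',G_0,G_1$ denote independent standard Gaussian arrays. For $\gamma\ge0$, put

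$$\rho(\gamma)=\tfrac1d I(V;\sqrt\gamma V+G),\qquad m(\gamma)=\tfrac1d\mathbb E\big|A\big(V-\mathbb E[V\mid\sqrt\gamma V+G]\big)\big|^2 .$$

Define $\gamma_R$ by $\rho(\gamma_R)=R$, and set $D(R)=m(\gamma_R)$.

## III. Compression With the Server's Model

### A. Lattice Modulo Quantizer

The quantizer rounds randomly to a lattice and sends a residue. It combines the binning of [3], [7] with a likelihood encoder [17]. Its parameters are $\gamma,\epsilon>0$ and a prime $p\in[e^{dR}/2,e^{dR}]$.

*1) Shared randomness:* Draw a Haar–Siegel random lattice $\mathcal L_0$ with $n=(\gamma/2\pi e)^{d/2}e^{2\epsilon d}$ points per unit volume. Shift it uniformly to get $\mathcal L=w_0+\mathcal L_0$. Draw a uniform homomorphism $\chi:\mathcal L_0\to\mathbb Z_p$, and label $w\in\mathcal L$ by $\chi(w-w_0)$.

*2) Encoder:* Draw $W\in\mathcal L$ with probability proportional to $e^{-\gamma|W-g|^2/2}$, and send its label.

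*3) Decoder:* Let $\mu$ be the density of $V+G/\sqrt\gamma$ and $h$ its entropy. Let $\hat W$ be the unique lattice point with the received label in

$$\mathcal T=\{w:\ \mu(U^\top(w-y))\ge e^{-h-\epsilon d}\}.$$

If there is no unique such point, put $\hat W=y$. Output $\mathbb E[V\mid V+G/\sqrt\gamma=U^\top(\hat W-y)]$, projected onto the ball of radius $2(\mathbb E|V|^2)^{1/2}$.

### B. Selecting the Resolution

For a rate slack $\delta$, take $\gamma=\gamma_{R-\delta}$ and $\epsilon=\delta/5$. The encoder does not use $y$, $U$ or $A$. It depends on the law of $V$ only through $\gamma$.

## IV. Optimality Analysis

**Assumption 1** (Regularity). For a constant $K\ge1$, we have $V=V_0+G_0/\sqrt K$, where $V_0$ is centered and independent of $G_0$. Every 1-Lipschitz function $\phi$ satisfies

$$\mathbb P(|\phi(V_0)-\mathbb E\phi(V_0)|>u)\le2e^{-u^2/K}\quad\text{for all }u>0.$$

**Assumption 2** (Unknown orientation). $U$ is Haar distributed, and $I(U;H)\le cd^2$.

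**Theorem 1.** *Fix $K$ and $0<\delta<R$. There are $c>0$ and $d_0$, depending only on $K,R,\delta$, such that the following hold for all $d\ge d_0$, all $A$ with $\|A\|_{\rm op}\le 1$, and all $V$ satisfying Assumption 1.*

*(a) Under Assumption 2, every scheme of rate $R$ has distortion at least $D(R+\delta)-\delta$.*

*(b) For every $y$ and $U$, the lattice modulo quantizer has distortion at most $D(R-\delta)+\delta$. Moreover, $(g,\hat W)$ is within $\delta$ of $(g,g+G/\sqrt\gamma)$ in total variation.*

*Proof.* See Appendices A–C. ∎

**Remark 1.** Suppose $H$ consists of $b$ downlink bits (including $y$), independent randomness, and $T$ earlier residuals $UV_1,\dots,UV_T$, where the $V_k$ are independent copies of $V$. Then $I(U;H)\le b\log2+O(Td)$, because $h(V)\ge\frac d2\log(2\pi e/K)$ and $\mathbb E|V|^2=O(d)$. Hence neither broadcasting a prediction nor broadcasting $o(d)$ principal directions at bounded precision improves the limit.

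**Remark 2.** The order $d^2$ is sharp. With $O(d^2\log(1/\epsilon))$ bits, the server can describe $U$ to within $\epsilon$ in operator norm. The client can then apply nearest-codeword encoding with any codebook designed for $V$, losing at most $2\epsilon|V|$ in the error norm. Take $A=I$ and a Gaussian $V$ with two distinct eigenvalues in equal proportions. Reverse water-filling then beats $D(R)$ by a constant, because the white channel gives unequal distortions to two components that both have positive rate.

**Remark 3.** The idea of the converse is to write the information carried by an arbitrary message as $\min_\gamma[\rho(\gamma)+\psi_0(\gamma)]$, where $\psi_0\ge0$ is a penalty determined by the encoder. Giving the server a weak extra observation of $AV$ leaves $\psi_0$ unchanged. Comparing the two minima yields one Gaussian channel that matches the message in both rate and error.

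## V. Examples

### A. Non-Gaussian Innovations

Assumption 1 holds for centered Lipschitz images of Gaussian vectors, and for centered strongly log-concave laws, once a fixed amount of white noise is added [18]. It also holds for i.i.d. centered bounded coordinates plus white noise [19]. The last case includes gradients that are approximately sparse in a basis known only to the server. There, for $A=I$, both $\rho$ and $m$ are scalar integrals.

### B. Gaussian Innovations

Let $V\sim\mathcal N(0,\Sigma)$ with $K^{-1}I\preceq\Sigma\preceq KI$, and put $q=1/\gamma_R$. Then

$$R=\tfrac1{2d}\log\det(I+\Sigma/q),\qquad D(R)=\tfrac1d\operatorname{tr}\big[A(\Sigma^{-1}+I/q)^{-1}A^\top\big].$$

For $A=I$ and large $R$, we have $D(R)\sim(\det\Sigma)^{1/d}e^{-2R}$. A guarantee based only on $\mathbb E|g-y|^2$ cannot be better than $(\operatorname{tr}\Sigma/d)e^{-2R}$. So the server's model replaces the arithmetic mean of the spectrum by its geometric mean.

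**Corollary 1.** *For these Gaussian innovations, let $U$ be Haar distributed and $I(U;H)=o(d^2)$. Every scheme of rate $R$ with $\mathbb E[\hat V\mid V]=V$ satisfies $\mathbb E|\hat V-V|^2\ge d(q-o(1))$.*

*Proof.* Let $\Sigma'$ be the covariance of $\hat V-V$. The decoder $\Sigma(\Sigma+\Sigma')^{-1}\hat V$ has error covariance $\Sigma-\Sigma(\Sigma+\Sigma')^{-1}\Sigma$. Apply Theorem 1(a) with $A$ proportional to $(\Sigma+qI)\Sigma^{-1}$. Here $D$ is uniformly Lipschitz in $R$, so

$$\operatorname{tr}\big[(\Sigma+qI)^2(\Sigma+\Sigma')^{-1}\big]\le\operatorname{tr}(\Sigma+qI)+o(d).$$

The left side is at least $2\operatorname{tr}(\Sigma+qI)-\operatorname{tr}(\Sigma+\Sigma')$. ∎

By Theorem 1(b), $\hat W$ is close in total variation to an unbiased estimate with essentially this variance.

## VI. Conclusions and Future Work

For regular innovations of unknown orientation, the whole asymptotic benefit of the server's model can be collected at the decoder of a modulo quantizer. A better encoder needs order $d^2$ nats of information about the orientation.

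We assumed that the server knows its model exactly and reconstructs each client's gradient from one message. We make no claim of computational efficiency. Efficient decoders, several rounds of interaction about the same gradient, and innovations without a white component remain to be treated.

## Appendix A. An Information Formula

Let $(X,S)$ and $(Z,S')$ be independent pairs, with $X,Z$ on the sphere of radius $\sqrt d$. For $|r|<1$, put

$$\theta_r=\frac r{1-r^2},\qquad C_r=\begin{pmatrix}1&r\\r&1\end{pmatrix}.$$

Given both pairs, draw $U$ with Haar density proportional to $e^{\theta_r\langle X,UZ\rangle}$. Let $\Xi$ be the $2\times d$ matrix with rows $X$ and $UZ$. For a $2\times2$ matrix $B\succeq0$, let $Y=B^{1/2}\Xi+G$.

The information density between $(X,Z)$ and $(U,Y)$, given $(S,S')$, is

$$j(r,B)=-\log\int e^{\theta_r(\langle x,Uz\rangle-\langle X,UZ\rangle)+\langle G,B^{1/2}\Delta\rangle-|B^{1/2}\Delta|^2/2}\,dP(x|S)\,dP(z|S'),\tag{1}$$

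where $\Delta$ has rows $x-X$ and $U(z-Z)$. Note that $|j|=O(d+\sqrt d|G|)$. Call a sequence of such models *stable* if $\operatorname{Var}j(r,B)=o(d^2)$ for all $r,B$.

**Theorem 2.** *Consider a stable sequence for which the limits*

$$i_X(\gamma)=\lim\tfrac1dI(X;\sqrt\gamma X+G\mid S),\qquad i_Z(\gamma)=\lim\tfrac1dI(Z;\sqrt\gamma Z+G\mid S')$$

*exist. If the parameter $r_d$ tends to $r\in(0,1)$ and $\bar\gamma=r^2/(1-r^2)$, then*

$$\tfrac1dI(X,Z;U\mid S,S')\to\min_{0\le\gamma\le\bar\gamma}\,[\,i_Z(\gamma)+\psi(\gamma)\,],$$

*where*

$$\psi(\gamma)=\sup_{\eta\ge0}\Big[i_X(\eta)-\tfrac12\log\Big(1+\frac{(\bar\gamma-\gamma)(\eta-\bar\gamma)}{\theta_r^2}\Big)\Big].$$

We derive a first-order equation for the limiting information and show that it has a unique solution. We begin with three preliminary facts.

*Gaussian channels.* Put $i_d=\mathbb Ej/d$. By [20], [21], $i_d$ is concave in $B$ with gradient $\Gamma_d/2$. Here $\Gamma_d=\frac1d\mathbb E(\Xi-\bar\Xi)(\Xi-\bar\Xi)^\top$, and $\bar\Xi$ is the posterior mean given the data $(U,Y,S,S')$. Conditionally independent observations have diminishing returns, so for $B_1,B_2\succeq0$,

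$$i_d(B+B_1+B_2)+i_d(B)\le i_d(B+B_1)+i_d(B+B_2).\tag{2}$$

*Calculus on $SO(d)$.* Use the generators $e_ke_l^\top-e_le_k^\top$ with $k<l$. The Laplacian multiplies $\langle x,Uz\rangle$ by $-(d-1)$, and

$$\nabla\langle x,Uz\rangle\cdot\nabla\langle x',Uz'\rangle=\langle x,x'\rangle\langle z,z'\rangle-\langle x,Uz'\rangle\langle x',Uz\rangle.\tag{3}$$

*The derivative in $r$.* The variable $T=\langle X,UZ\rangle/d$ has density proportional to $e^{d\theta_rT}(1-T^2)^{(d-3)/2}$. Strong log-concavity gives $\mathbb E(T-r)^4=O(d^{-2})$. The explicit $\theta_r$-derivative of (1) has mean zero, so $\partial_{\theta_r}i_d=\operatorname{Cov}(T,j)$. Integrating by parts in $U$, with $G$ fixed, gives

$$\mathbb E\big[(j-\mathbb Ej)\big((d-1)T-d\theta_r(1-T^2)\big)\big]=\mathbb E\,\nabla T\cdot\nabla j.$$

Since $T-\theta_r(1-T^2)=(1+2r\theta_r)(T-r)+\theta_r(T-r)^2$, we obtain

$$(1+2r\theta_r)\,\partial_{\theta_r}i_d=\tfrac1d\mathbb E\,\nabla T\cdot\nabla j+O\big(\sqrt{\operatorname{Var}j}/d\big).\tag{4}$$

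By (1), $\nabla j$ is the posterior average of

$$\theta_r\nabla\langle X,UZ\rangle-\theta_r\nabla\langle x,Uz\rangle-\nabla\langle\xi,U(z-Z)\rangle,\tag{5}$$

where $\xi$, the second row of $B^{1/2}G-B\Delta$, is held fixed. By (3), the right side of (4) is locally bounded. The functions $i_d$ are thus locally equi-Lipschitz, and it suffices to identify each subsequential limit $i$.

Write

$$\Lambda=C_r^{-1}+B=\begin{pmatrix}a&-\theta\\-\theta&b\end{pmatrix},\qquad\Gamma=\begin{pmatrix}v_1&\kappa\\\kappa&v_2\end{pmatrix},\qquad Q(\Gamma)=\theta\det\Gamma-\kappa.$$

All normalized inner products below have bounded moments, so limits in probability pass to expectations.

**Lemma 1.** *Suppose $i(r,\cdot)$ is differentiable at $B\succ0$, with gradient $\Gamma/2$. Let $\Xi^1=\Xi,\Xi^2,\Xi^3$ be conditionally independent posterior samples. Then $0\preceq\Gamma\preceq\Lambda^{-1}$ and, in probability,*

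$$\tfrac1d\Xi^k(\Xi^l)^\top\to C_r-\mathbf 1_{k\ne l}\,\Gamma,\qquad\tfrac1d(\Xi^k-\Xi^l)Y^\top\to0.$$

*Proof.* Concavity gives $\Gamma_d\to\Gamma$. Comparison with the best linear estimate from $Y$ gives $\Gamma\preceq\Lambda^{-1}$.

Fix $n\in\mathbb R^2$, and put $\zeta^k=n^\top\Xi^k$, $\bar\zeta=n^\top\bar\Xi$ and $v=n^\top\Gamma n$. Add the observation $\sqrt\epsilon\zeta^1+G'$, and let $j'$ be its conditional information density. By the chain rule and stability,

$$j'/d\to i(r,B+\epsilon nn^\top)-i(r,B)=\epsilon v/2+o(\epsilon).$$

Let $\hat\zeta$ be conditionally independent of $(\zeta^1,G')$ given the data. The likelihood ratio of $\mathcal N(\sqrt\epsilon\hat\zeta,I)$ to the predictive law of the new observation has mean one. By Markov's inequality, with probability at least $1-e^{-u}$,

$$j'\le\tfrac\epsilon2|\zeta^1-\hat\zeta|^2+\sqrt\epsilon\langle G',\zeta^1-\hat\zeta\rangle+u.\tag{6}$$

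Letting $d\to\infty$ and then $\epsilon\to0$ gives $|\zeta^1-\hat\zeta|^2/d\ge v-o_P(1)$.

For $\hat\zeta=\bar\zeta$, the left side has mean tending to $v$, so it converges to $v$ in probability. Next take $\hat\zeta=\bar\zeta\pm\lambda(\zeta^2-\bar\zeta)$. This gives

$$|\langle\zeta^1-\bar\zeta,\zeta^2-\bar\zeta\rangle|/d\le\lambda v/2+o_P(1)\quad\text{for every }\lambda>0.$$

Hence the posterior covariance of either row of $\Xi$ has expected squared Frobenius norm $o(d^2)$. By Cauchy–Schwarz, each row of $\Xi^k-\bar\Xi$ then has inner product $o_P(d)$ with the rows of $\bar\Xi$, of $Y$, and of $\Xi^l$ for $l\ne k$. Polarization in $n$, together with $\Xi\Xi^\top/d\to C_r$, finishes the proof. ∎

Let $\Omega$ be the convex set of $\Lambda\succ0$ for which both diagonal entries of $\Lambda^{-1}$ are less than 1.

**Lemma 2.** *There is a concave function $F$ on $\Omega$ with $i(r,B)=F(C_r^{-1}+B)$ for $B\succ0$. Wherever $F$ has a gradient $\Gamma/2$, it satisfies $Q(\Gamma)=0$.*

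*Proof.* Work at a point as in Lemma 1. Let $(x^k,z^k)$ be the posterior samples and $\ell$ the second row of $B^{1/2}Y$. Given $S,S',Y$ and the first two samples, $U$ has log-density

$$\sum_{k=1,2}\langle\theta x^k+\ell,Uz^k\rangle-\log\mathcal Z(U)+\text{const}.$$

Here $\mathcal Z$ is the posterior normalizer, and $\nabla\log\mathcal Z$ is the posterior average of $\nabla\langle\theta x^3+\ell,Uz^3\rangle$.

Let $\Phi=\langle x^1-x^2,U(z^1-z^2)\rangle$. Integration by parts shows that $(d-1)\mathbb E\Phi$ is the expected inner product of $\nabla\Phi$ with the gradient of the log-density. Divide by $d^2$ and apply (3) and Lemma 1. The left side tends to $2\kappa$. Samples 1 and 2 each contribute $\theta\det\Gamma$, and sample 3 contributes zero. Hence $Q(\Gamma)=0$.

Next, (3), (5) and Lemma 1 give

$$\tfrac1d\mathbb E\,\nabla T\cdot\nabla j\to\theta_r\det C_r-\theta_r\det(C_r-\Gamma)+B_{12}\det\Gamma.$$

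Since $\theta=\theta_r-B_{12}$ and $Q(\Gamma)=0$, the limit equals $\theta_r(v_1+v_2)-(1+2r\theta_r)\kappa$. The diagonal entries of $C_r^{-1}$ have $\theta_r$-derivative $2\theta_r/(1+2r\theta_r)$. So (4) yields

$$\partial_{\theta_r}i_d-\tfrac12\operatorname{tr}\big(\Gamma_d\,\partial_{\theta_r}C_r^{-1}\big)\to0$$

for every $r$ and almost every $B$. By dominated convergence, $i(r,\Lambda-C_r^{-1})$ has zero distributional derivative in $r$.

For $\Lambda\in\Omega$, the set $\{r:C_r\succ\Lambda^{-1}\}$ is a nonempty interval, so $F$ is well defined. It is locally concave, hence concave. ∎

We normalize supergradients so that $\Gamma\in\partial F(\Lambda)$ means $F(\Lambda')\le F(\Lambda)+\frac12\operatorname{tr}\Gamma(\Lambda'-\Lambda)$ for all $\Lambda'$. Call a concave function on $\Omega$ *admissible* if, at every point with $\theta>0$:

(i) its superdifferential is the convex hull of matrices with $0\preceq\Gamma\preceq\Lambda^{-1}$ and $Q(\Gamma)=0$;

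(ii) $Q\le0$ on the whole superdifferential.

Condition (i) implies $0\le\kappa\le1$ for all these supergradients.

**Lemma 3.** *$F$ is admissible.*

*Proof.* The set $\mathcal K=\partial F(\Lambda)$ is the convex hull of limits of nearby gradients [22, Thm. 25.6]. This gives (i). In particular, $Q=0$ at the extreme points of $\mathcal K$.

Let $\Gamma_0$ maximize $Q$ on $\mathcal K$, and put $N=-\nabla Q(\Gamma_0)$. Let $\phi(N')=\min_{\Gamma\in\mathcal K}\operatorname{tr}\Gamma N'$. The face $\mathcal K_N$ attaining $\phi(N)$ contains $\Gamma_0$. Since $\phi$ is twice the directional derivative of $F$, it inherits (2).

Take $\Gamma\in\mathcal K_N$, $\Gamma'\in\mathcal K_{N-\epsilon I}$ and $0\preceq P\preceq\epsilon I$. Then

$$\operatorname{tr}\Gamma P\le\phi(N)-\phi(N-P)\le\phi(N-\epsilon I+P)-\phi(N-\epsilon I)\le\operatorname{tr}\Gamma'P.$$

Thus $\Gamma\preceq\Gamma'$. A limit point $\Gamma_+$ of $\Gamma'$ as $\epsilon\to0$ lies in $\mathcal K_N$ and dominates all of $\mathcal K_N$. It is therefore extreme in that face, and hence in $\mathcal K$. Expanding the quadratic $Q$ gives

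$$0=Q(\Gamma_+)=Q(\Gamma_0)+\theta\det(\Gamma_+-\Gamma_0)\ge Q(\Gamma_0).\qquad∎$$

**Lemma 4.** *Two admissible functions that agree at $\theta=0$ agree for all $\theta\ge0$.*

*Proof.* Suppose $F_2-F_1$ is positive at a point with $0<\theta<\theta_*$. Lowering $\theta$ keeps a point in $\Omega$, so (i) gives $F_2-F_1\le\theta_*$ on $\Omega\cap\{0\le\theta<\theta_*\}$. Define

$$\Pi(\Lambda)=\frac1{\theta_*-\theta}+a+b+\sum_{k=1,2}\frac1{1-(\Lambda^{-1})_{kk}}.$$

Its sublevel sets in this region are compact. For small $\eta>0$, the function $F_2-F_1-\eta\Pi$ therefore has a positive maximum, necessarily at a point with $\theta>0$.

At that point choose $\Gamma\in\partial F_1$ with $Q(\Gamma)=0$. Maximality and concavity give $\Gamma'=\Gamma+2\eta\nabla\Pi\in\partial F_2$. With $u_k=\Lambda^{-1}e_k$, the difference $\Gamma'-\Gamma$ is a positive combination of

$$-\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad I,\qquad-u_1u_1^\top,\qquad-u_2u_2^\top.$$

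Evaluate the derivative of $Q$ at the midpoint $\bar\Gamma$ of $\Gamma$ and $\Gamma'$. In the first direction it is $1+2\theta\bar\kappa>0$. In the second it is $\theta\operatorname{tr}\bar\Gamma\ge0$. In the direction $-u_ku_k^\top$ it is

$$(u_k)_1(u_k)_2-\theta u_k^\top\operatorname{adj}(\bar\Gamma)u_k\ \ge\ (u_k)_1(u_k)_2-\frac{\theta\,u_k^\top\Lambda u_k}{\det\Lambda}=0.$$

Here we used $\bar\Gamma\preceq\Lambda^{-1}$ and the fact that the adjugate preserves order for symmetric $2\times2$ matrices. Since $Q$ is quadratic, $Q(\Gamma')>0$, contradicting (ii). Now exchange $F_1$ and $F_2$. ∎

*Proof of Theorem 2.* For $a\ge1$, put $N_1(a)=e^{2i_X(a-1)}$ and $N_2(a)=e^{2i_Z(a-1)}$. These functions are concave, which is a form of Costa's inequality [23]: the normalized MMSE satisfies $\mathrm{mmse}'=-\mathbb E\operatorname{tr}\mathrm{Cov}^2/d\le-\mathrm{mmse}^2$. Also $\mathrm{mmse}(\gamma)\le1/(1+\gamma)$. Hence $N_k$ is the minimum of the lines $\alpha_ka+\beta_k$ lying above it with $\alpha_k,\beta_k\ge0$.

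Minimizing over pairs of such lines, define

$$F^*(\Lambda)=\min\ \tfrac12\log\big[(\alpha_1a+\beta_1)(\alpha_2b+\beta_2)-\alpha_1\alpha_2\theta^2\big].$$

The bracket is at least $(1-\theta^2/ab)(\alpha_1a+\beta_1)(\alpha_2b+\beta_2)$. So the minimum is locally over a compact set, and $\partial F^*$ is the convex hull of the supergradients of the minimizing terms.

Each term is $\frac12\log\det(\Lambda+E)$ plus a constant, with $E=\operatorname{diag}(\beta_k/\alpha_k)$ interpreted as a limit if $\alpha_k=0$. Its supergradient $(\Lambda+E)^{-1}$ satisfies the conditions in (i).

For (ii), put $x_1=\alpha_1/(\alpha_1a+\beta_1)$ and $x_2=\alpha_2/(\alpha_2b+\beta_2)$. The two lines interact only through $\frac12\log(1-\theta^2x_1x_2)$. If two minimizers had $x_1<x_1'$ and $x_2>x_2'$, swapping their second lines would strictly lower the sum of their values. Thus the minimizers are totally ordered in $(x_1,x_2)$, and their supergradients $\Gamma_k$ are totally ordered as matrices. For any convex combination,

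$$Q\Big(\sum_k\lambda_k\Gamma_k\Big)=-\theta\sum_{k<l}\lambda_k\lambda_l\det(\Gamma_k-\Gamma_l)\le0.$$

So $F^*$ is admissible. At $\theta=0$ we may take $r=0$, which gives $F=i_X(a-1)+i_Z(b-1)=F^*$. Lemma 4 and the limit $B\to0$ now give $i(r,0)=F^*(C_r^{-1})$.

At that point $a=b=1+\bar\gamma$. Put $\gamma=\bar\gamma-\theta_r^2x_1\in[0,\bar\gamma]$. Minimizing over the second line gives $i_Z(\gamma)$. Minimizing $\frac12\log(\alpha_1a+\beta_1)$ at fixed $x_1$ gives $\psi(\gamma)$. Equicontinuity allows $r_d\to r$. ∎

## Appendix B. Proof of Theorem 1(a)

We will choose a small $s>0$, and then a much smaller $t\in(0,1/(2K))$, both depending only on $K,R,\delta$. Write

$$V=Z_0+\sqrt t\,G_1,\qquad Z=(\mathbb E|Z_0|)\,Z_0/|Z_0|,$$

where $Z_0=V_0+\sqrt{1/K-t}\,G_0$. The vector $Z_0$ has Gaussian concentration. Therefore $\operatorname{Cov}Z_0\preceq O(1)I$ and $\mathbb E|Z-Z_0|^2=\operatorname{Var}|Z_0|=O(1)$.

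The radius $|Z|=\lambda\sqrt d$ has $\lambda$ bounded above and below in terms of $K$. We apply Appendix A to $Z/\lambda$. Along a subsequence where $\lambda$ converges, this only rescales $\gamma$.

Put $Y'=\sqrt sAZ+G'$.

**Lemma 5.** *In the model of Appendix A, let $S=M$ be a function of $X$. Let $J$ be either $j(r,B)$ with $S'\in\{\varnothing,Y',Z\}$, or the information density $j'$ between $Z$ and $Y'$ given $(U,M)$. For each $\epsilon>0$,*

$$\mathbb P\big(|J-\mathbb E[J|X]|>\epsilon d\mid X\big)\le e^{-\Omega(d)},$$

*uniformly in $X$ and locally uniformly in $(r,B)$. Moreover, stability at a dense set of parameters implies stability.*

*Proof.* Each $J$ is an expression of the form (1), or a difference of two. The exponent may contain the extra term $\sqrt s\langle G',A(z-Z)\rangle-\frac s2|A(z-Z)|^2$, or $z$ may be fixed at $Z$. On $|G|,|G'|\le2\sqrt d$, the function $J/d$ is therefore $O(1)$-Lipschitz in $(Z,G,G')/\sqrt d$, in $(\theta_r,B^{1/2})$, and in $U$ for the operator norm. The complementary event contributes exponentially little.

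Given $X,Z$, write $U=U_1R_\varphi U_2R_Z$. Here $R_Z$ rotates the direction of $Z$ to that of $X$. The matrices $U_1,U_2$ are independent Haar rotations fixing $X$, and $R_\varphi$ rotates a fixed plane through $X$ by the angle $\varphi=\arccos T$.

Gaussian concentration, concentration on $SO(d-1)$ [18], and concentration of $T$ give the stated tail around $\mathbb E[J|X,Z]$. For two values $Z,\tilde Z$ we may choose $\|R_Z-R_{\tilde Z}\|_{\rm op}=|Z-\tilde Z|/|Z|$. So $\mathbb E[J|X,Z]$ is $O(\sqrt d)$-Lipschitz in $Z$. Concentration of $Z_0$ and of $|Z_0|$ proves the tail bound.

Finally, couple different parameters by changing only $\varphi$ in $U$. The Lipschitz bounds make $j/d$ asymptotically equicontinuous in $L^2$, which proves the last claim. ∎

In the *proxy model*, $U$ is Haar distributed, there is no $H$, and a deterministic encoder sees $U(Z+\sqrt tG_1)$. Define the success event

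$$\mathcal S=\big\{|A(Z-\hat V)|^2<d\,(D(R+\delta)-\delta/2)\big\}.$$

**Lemma 6.** *For small enough $t$ there is $c_1>0$ such that, for large $d$, every rate-$R$ encoder and every decoder $\hat V(M,U)$ in the proxy model satisfy $\mathbb P(\mathcal S)\le e^{-c_1d}$, uniformly in $V$ and $A$.*

*Proof.* Otherwise there is a sequence of instances with $\mathbb P(\mathcal S)\ge e^{-o(d)}$. We pass to subsequences freely, and let $D_*=\lim D(R+\delta)$.

*Step 1: Fix the norm.* The norm of the encoder's input is independent of $(Z,U)$. After division by $\sqrt d$, it concentrates exponentially around $\sqrt{\lambda^2+t}$. So we can fix it at a value $\sqrt d(\sqrt{\lambda^2+t}+o(1))$ while keeping $\mathbb P(\mathcal S)\ge e^{-o(d)}$.

Let $X$ be the input rescaled to norm $\sqrt d$. The joint law of $(X,Z/\lambda,U)$ is now exactly that of Appendix A, with $X$ uniform and $r_d\to r\in(0,1)$. The message $M$ is a function of $X$, and $Z,U$ remain independent.

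*Step 2: Obtain stability.* List the conditional means $\mathbb E[J|X]/d$ of Lemma 5, using $r_d$ for $j'$ and rational $(r,B)$ for the others. Each is bounded. Quantize a slowly growing initial part of the list with a slowly shrinking mesh. This partitions the sphere into $e^{o(d)}$ cells, on each of which every listed mean varies by $o(1)$. Some cell, viewed as an event $\mathcal E$, has $\mathbb P(\mathcal S\cap\mathcal E)\ge e^{-o(d)}$.

Conditioning on $\mathcal E$ changes only the prior of $X$. By Bayes' rule, each information density changes by terms $\pm\log\mathbb P(\mathcal E|\mathcal G)$ for suitable σ-fields $\mathcal G$. Jensen's inequality gives

$$\mathbb E[-\log\mathbb P(\mathcal E|\mathcal G)\mid\mathcal E]\le-\log\mathbb P(\mathcal E)=o(d).$$

By Lemma 5, the conditioned models are stable for all three choices of $S'$. Write $I_{\mathcal E}$ for information under the conditioned law. We also have $\mathbb E[j'|X]=I_{\mathcal E}(Z;Y'|U,M)+o(d)$ on $\mathcal E$.

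*Step 3: Use the rate and the success event.* Since $Z$ and $U$ are independent before conditioning, $I_{\mathcal E}(Z;U)\le-\log\mathbb P(\mathcal E)$. Hence

$$I_{\mathcal E}(Z;U|M)\le I_{\mathcal E}(Z;U,M)\le dR+o(d).\tag{7}$$

Apply the argument for (6), before conditioning on $\mathcal E$, to $Y'$ and the prediction $A\hat V$. For any $\epsilon>0$, we get $j'\le\frac s2|A(Z-\hat V)|^2+\epsilon d$ on $\mathcal S$, outside an exponentially unlikely event. Neither this event nor the exceptional event of Lemma 5, nor their union, can cover $\mathcal S\cap\mathcal E$. Therefore

$$I_{\mathcal E}(Z;Y'|U,M)\le\tfrac s2\,d\,(D_*-\delta/2)+o(d).\tag{8}$$

*Step 4: Find a Gaussian channel.* Put

$$\Phi(\gamma,s)=\lim\tfrac1dI(Z;\sqrt\gamma Z+G,\ \sqrt sAZ+G').$$

Theorem 2 with $S'=Z$ gives $I_{\mathcal E}(X;U|Z,M)/d\to\min\psi$. Let $\psi_0=\psi-\min\psi\ge0$. The other two choices of $S'$ and the chain rule give

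$$\tfrac1dI_{\mathcal E}(Z;U|M)\to\min_\gamma[\Phi(\gamma,0)+\psi_0(\gamma)],$$

$$\tfrac1dI_{\mathcal E}(Z;U,Y'|M)\to\min_\gamma[\Phi(\gamma,s)+\psi_0(\gamma)].$$

Let $\gamma$ attain the second minimum, and use it as a candidate in the first. Then (7) and (8) give

$$\Phi(\gamma,0)\le R+O(s),\qquad\Phi(\gamma,s)-\Phi(\gamma,0)\le\tfrac s2(D_*-\delta/2).\tag{9}$$

From here on, implied constants depend only on $K$ and $R$.

*Step 5: Return to $V$.* For a fixed matrix $L$ and $Z_u=Z+u(V-Z)$, the gradient formula [20] gives

$$\tfrac d{du}I(Z_u;LZ_u+G)=\mathbb E\big\langle L(Z_u-\mathbb E[Z_u|LZ_u+G]),\,L(V-Z)\big\rangle.$$

By Cauchy–Schwarz, replacing $Z$ by $V$ changes $\Phi(\gamma,s)$ by $O((\gamma+s)\sqrt t)$.

Assumption 1 gives $\rho(\gamma)\ge\frac12\log(1+\gamma/K)$. Comparing at the fixed value $Ke^{2R+4}$ and using monotonicity, we see that (9) forces $\gamma\le Ke^{2R+4}$ for small $s,t$.

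By the I-MMSE relation, the extra information in $\sqrt sAV+G'$ is at least $s/2$ times the weighted MMSE after observing it. Since $\|A\|_{\rm op}\le1$, that observation is a degraded version of $\sqrt sV+G'$. So (9) implies

$$\rho(\gamma+s)\le R+O(s+\sqrt t)+o(1),\qquad m(\gamma+s)\le D_*-\delta/2+O(\sqrt t/s)+o(1).$$

Choose $s$ and then $t$ small. For large $d$ we get both $\gamma+s<\gamma_{R+\delta}$ and $m(\gamma+s)<m(\gamma_{R+\delta})$. This is impossible because $m$ is nonincreasing. ∎

*Proof of Theorem 1(a).* Fix a value $h$ of $H$. It determines $y$ and a deterministic encoder $x\mapsto f(y+x,h)$. Let $p_h(u)$ be the supremum, over decoders, of its success probability in the proxy model given $U=u$. A countable family of decoders suffices, so $p_h$ is measurable. Lemma 6 bounds its Haar average by $e^{-c_1d}$.

The set $\{u:p_h(u)\le2e^{-c_1d}\}$ thus has Haar measure at least $1/2$. Let $\mathcal B_h$ be the set of rotations at Frobenius distance at least $\epsilon\sqrt d$ from it. By concentration on $SO(d)$ [18], $\mathcal B_h$ has measure at most $2e^{-c_2\epsilon^2d^2}$, with $c_2$ universal. Data processing for relative entropy gives

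$$\mathbb P(U\in\mathcal B_H)\le\frac{I(U;H)+\log2}{c_2\epsilon^2d^2-\log2}.\tag{10}$$

Now take $u\notin\mathcal B_h$, and choose $u'$ within $\epsilon\sqrt d$ of it with $p_h(u')\le2e^{-c_1d}$. Compare the joint laws of $Z_0$ and the encoder's input in the true model at $u$ and in the proxy model at $u'$. Their relative entropy is

$$\frac{\mathbb E|uZ_0-u'Z|^2}{2t}=O\Big(\frac{\epsilon^2d+1}t\Big).$$

The decoder used at $(u,h)$ is one of those in the definition of $p_h(u')$. Data processing again bounds the true conditional probability of $\mathcal S$ by $O(\epsilon^2/(tc_1))+o(1)$. Choosing $\epsilon$ small, and then $c$ small in (10), makes the true probability of $\mathcal S$ as small as we wish.

Finally, $|V-Z|\le2\sqrt{td}$ with probability $1-o(1)$. On this event and outside $\mathcal S$, for small $t$,

$$|A(V-\hat V)|^2\ge d\,(D(R+\delta)-3\delta/4).$$

Since $D(R+\delta)=O(1)$, taking expectations proves the claim. ∎

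## Appendix C. Proof of Theorem 1(b)

Siegel's theorem [24] states that $\mathbb E\sum_{w\in\mathcal L_0\setminus\{0\}}\phi(w)=n\int\phi$ for integrable $\phi$. After the uniform shift, $\sum_{w\in\mathcal L}\phi(w)$ therefore has mean $n\int\phi$ and variance $n\int\phi^2$.

Let $\phi$ be the density of $\mathcal N(g,I/\gamma)$. The part of $\phi$ where $\phi>ne^{-\epsilon d}$ has integral $o(1)$. The lattice sum of the remaining part has variance at most $n^2e^{-\epsilon d}$. Thus $n^{-1}\sum_{w\in\mathcal L}\phi(w)\to1$ in $L^1$.

Replacing the encoder's normalizing sum by $n$ consequently changes the joint law by $o(1)$ in total variation. Under the new law, $W=g+G/\sqrt\gamma$, and $\mathcal L-W$ is an independent Haar–Siegel lattice.

Gaussian smoothing gives $|\nabla\log\mu(w)|\le\gamma(3|w|+4\mathbb E|V|)$ [25]. Here $\gamma$ is bounded above and below in terms of $K,R,\delta$. So $\log\mu$ is $O(\sqrt d)$-Lipschitz on a ball of radius $O(\sqrt d)$ that contains $V+G/\sqrt\gamma$ except with exponentially small probability. Assumption 1 then gives $\mathbb P(W\in\mathcal T)\to1$.

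The set $\mathcal T$ has volume at most $e^{h+\epsilon d}$. Another lattice point shares the label of $W$ with probability $1/p$, unless their difference lies in $p\mathcal L_0$. By Siegel's theorem, the expected number of competing points in $\mathcal T$ is at most

$$ne^{h+\epsilon d}(p^{-1}+p^{-d})\le4e^{d(\rho(\gamma)+3\epsilon-R)}=4e^{-2\delta d/5}.$$

Hence $\hat W=W$ with probability $1-o(1)$, which proves the total variation claim.

Under the Gaussian law, concentration of $|V|$ makes the final projection inactive with probability $1-o(1)$. The normalized losses, with and without the projection, are uniformly integrable. The distortion is therefore $m(\gamma)+o(1)=D(R-\delta)+o(1)$, uniformly in $y$, $U$, $A$ and the law of $V$. ∎
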